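\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newcommand{\ISA}{\mathsf{ISA}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\LTP}{\operatorname{LTP}}
\newcommand{\Root}{\operatorname{root}}
\newcommand{\ask}{\operatorname{ask}}
\newcommand{\step}{\operatorname{step}}
\newcommand{\slot}{\operatorname{slot}}
\newcommand{\home}{\operatorname{home}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\code}[1]{\langle #1\rangle}
\title{Forced Dependencies and Tight Conditional Time Bounds for LZRR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
LZRR is a greedy parsing that may copy from the left or from the right, as long as its references
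stay acyclic. We ask which dependencies an input can force LZRR to create, and how much computation
it can thereby hide in the cycle test. We show that a binary string can force an arbitrary map
between two runs of zeros, with logarithmic overhead and under every tie-breaking rule. As a
consequence, assuming the Strong Exponential Time Hypothesis (SETH), no algorithm computes an LZRR
parsing of a binary string of length $n$ in $O(n^{2-\varepsilon})$ time. On the other hand, if no
substring has exponent above $e$, the original LZRR algorithm runs in
$\tilde O(\min\{n^2,n^{5/3}e^{2/3}\})$ time. Under SETH and over integer alphabets, this trade-off
admits no polynomial improvement, even for counting the phrases. In particular, the optimal time
exponent for square-free strings is then $5/3$. Over integer alphabets, we also show that LZRR is
P-complete and that optimal tie-breaking is NP-hard.
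\end{abstract}

\section{Introduction}

Many compressors describe a string as a sequence of phrases, each of which is a single letter or a
copy of another substring. In LZ77~\cite{zl77}, every source starts to the left of its phrase, and
the greedy parsing can be found in linear time~\cite{ci08}. A bidirectional macro
scheme~\cite{ss82} asks only that the references be acyclic. One way to ensure this is to fix an
order of the positions in advance. The lex-parse does so, and it also takes linear
time~\cite{nop21}.

LZRR, due to Nishimoto and Tabei~\cite{nt22}, fixes no such order. Each of its phrases is a longest
copy that closes no cycle with the references chosen so far. Their algorithm takes
$O(n^2\alpha(n))$ time on a string of length $n$, where $\alpha$ is the inverse Ackermann function.

Fujie~\cite{fujie26} recently proved that the sizes of LZRR and LZ77 can differ by a factor of
$\Theta(\log n)$ in either direction. On the strings where LZRR is larger, its early phrases form
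paths that invalidate later copies. That proof forces one particular pattern of paths, and it relies
on the original tie-breaking rule to do so. It suggests a question that seems not to have been
asked: \emph{which dependencies can a text force LZRR to create, and how much computation can it make
the cycle test perform?}

We show that a text can force arbitrary dependencies between two of its substrings, and that the
cycle test can then search for a satisfying assignment of a formula. This leads to tight time bounds
under the Strong Exponential Time Hypothesis (SETH). Let $e(T)$ be the largest exponent, that is,
length divided by period, of a substring of $T$. Logarithmic factors are hidden by $\tilde O$.
\begin{itemize}
\item \textbf{Every map can be forced.} Given a partial map from one run of zeros to another, we
embed both runs in a binary string on which the references of LZRR realize this map under every
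tie-breaking rule. The length grows by a logarithmic factor (Theorem~\ref{thm:force}).
\item \textbf{Under SETH, LZRR needs nearly quadratic time.} For no $\varepsilon>0$ can the phrase
boundaries of a binary string be computed in $O(n^{2-\varepsilon})$ time, even by an algorithm that
breaks ties as it likes (Theorem~\ref{thm:quadratic}).
\item \textbf{Without high powers, the exponent drops to $5/3$.} The algorithm of Nishimoto and
Tabei runs in $\tilde O(n^{5/3}e(T)^{2/3})$ time (Theorem~\ref{thm:upper}). Under SETH and over
integer alphabets, the exponent in this bound is optimal from square-free strings up to
$e(T)=O(\sqrt n)$, where it reaches two. This holds even for computing only the number of phrases
(Theorem~\ref{thm:tradeoff}).
\item \textbf{LZRR is P-complete, and optimal tie-breaking is NP-hard.} Both statements are for
integer alphabets (Theorem~\ref{thm:complete}).
\end{itemize}
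Both~\cite{nt22} and~\cite{fujie26} ask for an algorithm faster than $O(n^2\alpha(n))$, which is the
only earlier time bound we know of. Under SETH, our results exclude a polynomial improvement in
general and determine the improvement available when $e(T)$ is bounded by a power of $n$.

The closest earlier construction is that of Fujie~\cite{fujie26}. From it we take the use of blocks
with unique delimiters and the argument that a set of positions closed under references drains into
its only root. Among related parsings, LZ77 is in NC~\cite{cr91} and LZ78 is
P-complete~\cite{da94}. Badkobeh et al.~\cite{b17} proved $\Omega(n^{5/4})$ bounds for particular
algorithms that compute LZD and LZMW, whereas our conditional bounds apply to all algorithms.
Splitting the variables of a formula into groups follows Williams~\cite{w05}, and branching programs
were used in reductions to string problems by Abboud et al.~\cite{ahvw16}. In
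Lemma~\ref{lem:machine} we read a number through a register that is already full and then restore
the register. This idea comes from catalytic computation~\cite{bckls14}.

\section{Preliminaries}

\subsection{Strings and suffix arrays}
Let $[m]=\{0,\ldots,m-1\}$. The positions of a string $T$ of length $n$ are the elements of $[n]$,
and $T[i..j)$ is the substring occupying positions $i,\ldots,j-1$. A string $U$ has period
$\rho\ge1$ if $U[i]=U[i+\rho]$ whenever both positions exist. We write $e(T)$ for the maximum of
$|U|/\rho$ over all substrings $U$ of $T$ and their periods $\rho$. The string is \emph{square-free}
if $e(T)<2$.

We write $\lcp(p,q)$ for the length of the longest common prefix of the suffixes at $p$ and $q$, and
$\ISA[p]$ for the lexicographic rank of the suffix at $p$. Algorithms run on a word RAM. In an
\emph{integer alphabet}, letters are integers bounded by a polynomial in $n$.

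\subsection{Bidirectional macro schemes}
A parsing divides $T$ into phrases. An \emph{explicit} phrase stores one letter. A \emph{copy}
phrase $T[p..p+\ell)$ names a source $q\ne p$ with $\lcp(p,q)\ge\ell$, and it contributes the edges
$p+j\to q+j$, $j\in[\ell]$, to the \emph{dependency graph}. The parsing is \emph{valid} if this graph
is acyclic. The edges then lead from each position $x$ to a unique position $\Root(x)$ without an
outgoing edge. The \emph{size} of a parsing is its number of phrases.

\subsection{LZRR}
Suppose that $T[0..p)$ has been parsed. Positions from $p$ on have no outgoing edges yet, so they are
roots. Let $\LTP(p,q)$ be the largest $t\le\lcp(p,q)$ such that copying $t$ letters from $q$ keeps
the graph acyclic. LZRR copies a phrase of length $\max_{q\ne p}\LTP(p,q)$ from a source attaining
the maximum, or stores $T[p]$ explicitly if the maximum is zero. By an \emph{LZRR parsing} we mean
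the result of this process under any choice among tied sources.

A partial map from a finite set to itself is \emph{acyclic} if no element returns to itself under
iteration. Part (i) of the next lemma is known~\cite{nt22,fujie26}.

\begin{lemma}\label{lem:basic}
Consider any LZRR parsing, and let $p$ be the start of a phrase.
\begin{enumerate}
\item[(i)] If $q>p$, then $\LTP(p,q)=\lcp(p,q)$.
\item[(ii)] A position is explicit if and only if it holds the last occurrence of its letter.
\item[(iii)] Copying $t\le\lcp(p,q)$ letters from $q$ is valid if and only if the partial map
$j\mapsto\Root(q+j)-p$ on $[t]$ is acyclic. Here roots are taken before the copy, and values outside
$[t]$ count as undefined.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) All edges leaving positions at or after $p$ are new and point to the right. A path that takes a
new edge therefore never returns.

(ii) By (i), a letter that occurs later is not stored explicitly. Edges preserve letters, so each
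letter must be explicit somewhere.

(iii) Any cycle contains a new edge, and new edges leave old roots. After the edge $p+j\to q+j$, the
cycle follows old edges to $\Root(q+j)$, where it must take a new edge again.
\end{proof}

\paragraph{The Nishimoto--Tabei algorithm.}
We use the following description from~\cite{nt22}, with the candidate order as restated
in~\cite{fujie26}. At $p$, the algorithm examines candidates $q\ne p$ by nonincreasing $\lcp(p,q)$.
Ties go to the smaller value of $|\ISA[q]-\ISA[p]|$ and then to the smaller rank. It keeps the first
candidate with the best valid length, and it stops as soon as the next candidate has $\lcp(p,q)$ at
most this length, which is initially zero. After linear preprocessing, each candidate is generated in
constant time and tested with $O(1+\LTP(p,q))$ union--find operations. Recording the chosen phrases
takes $O(n)$ further operations. If $Q_p$ is the set of candidates examined at $p$, the running time
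is thus
\begin{equation}\label{eq:cost}
O\Bigl(\alpha(n)\Bigl(n+\sum_p\sum_{q\in Q_p}(1+\LTP(p,q))\Bigr)\Bigr),
\end{equation}
where $p$ ranges over the phrase starts.

\subsection{Satisfiability}
Throughout, $\varphi$ is a CNF formula with $k$ variables and length $|\varphi|$, and $\poly$ denotes
a polynomial in $k+|\varphi|$. SETH~\cite{ip01} states that for every $\varepsilon>0$ there is a
clause width for which satisfiability cannot be decided in $O(2^{(1-\varepsilon)k})$ time. We only use
its consequence that, for every $\varepsilon>0$, no algorithm decides all CNF formulas in
$2^{(1-\varepsilon)k}\poly$ time.

\section{When LZRR Takes Subquadratic Time}

We begin with the upper bound, which needs no change to the algorithm.

\begin{theorem}[Upper bound]\label{thm:upper}
On a string $T$ of length $n\ge2$ over an integer alphabet, the Nishimoto--Tabei algorithm runs in
$O(n^{5/3}e(T)^{2/3}\alpha(n)\log n)$ time.
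\end{theorem}

For a phrase start $p$, let $\lambda_p=\max_{q>p}\lcp(p,q)$, with $\lambda_{n-1}=0$. The first lemma
below handles short phrases, and the second handles long ones.

\begin{lemma}\label{lem:short}
For every $\lambda\ge0$, we have $\sum_{p:\lambda_p=\lambda}|Q_p|=O(n\log n)$.
\end{lemma}
\begin{proof}
Let $\lambda_p=\lambda$. A candidate with $\lcp(p,q)>\lambda$ is an occurrence of
$T[p..p+\lambda+1)$, and $p$ is the last occurrence of this string. Different $p$ therefore give
different strings of length $\lambda+1$, so there are at most $n$ such candidates in total. This
settles $\lambda=0$, since candidates with $\lcp(p,q)=0$ are never examined.

Let $\lambda\ge1$ and $W=T[p..p+\lambda)$. Every occurrence $q>p$ of $W$ has $\lcp(p,q)=\lambda$. Let
$\Delta_p$ be the minimum of $|\ISA[q]-\ISA[p]|$ over these occurrences. By
Lemma~\ref{lem:basic}(i), the search stops at the latest after examining the first of them. It thus
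examines no candidate with $\lcp(p,q)<\lambda$ and at most $2\Delta_p$ with $\lcp(p,q)=\lambda$.

Fix $W$, and suppose that it has $m$ occurrences. Their ranks form an interval, so $\Delta_p<m$. If
$p<p'$ are two of the phrase starts under consideration with this $W$, then
$|\ISA[p]-\ISA[p']|\ge\Delta_p$. Those with $\Delta_p\ge s$ therefore have ranks at least $s$ apart,
and there are at most $\lceil m/s\rceil$ of them. Hence
$\sum_p\Delta_p\le\sum_{s=1}^{m}\lceil m/s\rceil=O(m\log n)$. The values $m$ of all strings $W$ of
length $\lambda$ sum to at most $n$.
\end{proof}

\begin{lemma}\label{lem:long}
For every $p$, we have $\sum_{q\ne p}\lcp(p,q)=O(e(T)\,n\log n)$.
\end{lemma}
\begin{proof}
Write $e=e(T)$. Two occurrences of a string of length $t$ at distance $\rho\le t$ span a substring of
length $t+\rho$ with period $\rho$. Any two occurrences are thus at least $t/e$ apart, and there are
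at most $1+(n-t)e/t\le en/t$ occurrences. Sum this bound over the strings $T[p..p+t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $H=(e(T)n)^{1/3}$. If the phrase at $p$ is shorter than $H$, then $\lambda_p<H$ and
$\LTP(p,q)<H$ for all $q$. By Lemma~\ref{lem:short}, these phrases contribute $O(H^2n\log n)$ to the
sum in~\eqref{eq:cost}. There are at most $n/H$ other phrases. Since $1+\LTP(p,q)\le2\lcp(p,q)$ for
$q\in Q_p$, Lemma~\ref{lem:long} bounds their contribution by $O(e(T)n^2\log n/H)$. Both terms are
$O(n^{5/3}e(T)^{2/3}\log n)$.
\end{proof}

\section{When the Text Dictates the Dependencies}\label{sec:network}

A greedy parser copies long pieces, whereas we want to send each letter of a substring to a
destination of our choice. We therefore make the parser halve the substring repeatedly, move the
single letters, and reassemble them.

We use four disjoint kinds of letters: data letters, left labels, right labels, and delimiters. A
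\emph{block} is a string $LwR$, where $L$ is a left label, $R$ is a right label, and the \emph{body}
$w$ is a nonempty string of data letters.

Let $X$ be a string of $m$ data letters. A \emph{tree} over $X$ has its own labels
$L_0,\ldots,L_{m-1}$ and $R_1,\ldots,R_m$. Starting from $[0,m)$, split each interval $[i,j)$ of
length at least two at $\lfloor(i+j)/2\rfloor$. Every interval $[i,j)$ that arises gives a block
$L_iX[i..j)R_j$, whose body positions have the \emph{indices} $i,\ldots,j-1$. The block of $[0,m)$ is
the \emph{top}. The tree has $O(m)$ blocks of total length $O(m\log 2m)$. A \emph{splitter} lists
these blocks with parents before children, and a \emph{merger} lists them with children before
parents.

A \emph{network} is a sequence of splitters and mergers in which each index $x$ of each splitter is
\emph{linked} to one index $y$ of a later merger that holds the same letter $c$. The link is written
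as the block $L_x\,c\,R'_{y+1}$, where $L_x$ belongs to the splitter and $R'_{y+1}$ to the merger. The
link blocks of a splitter come directly after it. Every network ends with one \emph{sink} for each
data letter, which is a merger over that single letter. To \emph{discard} an index is to link it to a
sink. The \emph{text} of the network is the concatenation of its blocks, each followed by its own
delimiter.

The tops of the mergers are \emph{terminal} blocks, and all other blocks are \emph{ordinary}. For an
index $y$ of a merger $M$, the \emph{wire} of $(M,y)$ consists of the positions with index $y$ in
$M$, the positions in splitters whose index is linked to $(M,y)$, and the body positions of these
links. The wires partition the body positions. Each wire has exactly one position in a terminal
block. This is its rightmost position, and we call it the \emph{end} of the wire.

\paragraph{Example.}
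Take a splitter and a merger over $00$, and link the indices crosswise. Without delimiters and the
sink, the text is
\begin{gather*}
\underbrace{L_00|0R_2\quad L_00|R_1\quad L_10|R_2}_{\text{splitter}}\qquad
\underbrace{L_0|0R'_2\quad L_1|0R'_1}_{\text{links}}\\
\underbrace{L'_00|R'_1\quad L'_1|0R'_2\quad L'_000R'_2}_{\text{merger}},
\end{gather*}
where bars mark the phrase boundaries in the ordinary blocks. The two zeros of the first block lead
to the two zeros of the last block in swapped order. Copying the last body from the first would
therefore close a cycle.

\begin{property}\label{prop:align}
Two body positions at the same distance from the same label of their blocks belong to the same wire.
No two blocks have the same pair of labels.
\end{property}
\begin{proof}
Give the body of a link both its splitter index and its merger index. A label and a distance then
determine a tree and an index in it. A pair of labels determines an interval of one tree, or a link.
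\end{proof}

\begin{property}\label{prop:cut}
Every ordinary block can be written as $LuvR$, where $u$ is empty or $Lu$ occurs in a later block,
and $v$ is empty or $vR$ occurs in a later block.
\end{property}
\begin{proof}
For an inner block of a splitter, let $u$ and $v$ be the bodies of its children. For a leaf of a
splitter, let $v$ be empty and use its link. For a link, let $u$ be empty and use the leaf of the
merger. In a merger, use the parent, with $v$ empty for a left child and $u$ empty for a right child.
\end{proof}

\begin{lemma}[Wiring]\label{lem:wire}
The following hold in every LZRR parsing of the text of a network.
\begin{enumerate}
\item[(i)] Delimiters and the labels of terminal blocks are explicit. Every ordinary block consists
of exactly two phrases.
\item[(ii)] Every body position of an ordinary block is copied from a position of the same wire.
\item[(iii)] Suppose that all blocks before a terminal block $Z$ have been parsed, but no position of
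its body has. If a wire ends in $Z$ or earlier, each of its positions has a path to its end. If it
ends after $Z$, none of its positions has its root in the body of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Delimiters and the labels of terminal blocks are last occurrences, so they are explicit by
Lemma~\ref{lem:basic}(ii). In particular, a phrase starts at each block and does not leave it. Write
an ordinary block as $LuvR$ by Property~\ref{prop:cut}. The first phrase covers $Lu$ by
Lemma~\ref{lem:basic}(i). It does not cover the whole block, which occurs only once. The second
phrase thus starts within $vR$, and it covers the rest of the block by Lemma~\ref{lem:basic}(i). This
proves (i).

Each body position consequently lies in a copy phrase that contains a label. Its source is a body
position at the same distance from the same label, and Property~\ref{prop:align} gives (ii).

For (iii), follow the edges from a position of the wire. By (ii) and acyclicity, we reach either the
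end or an unparsed position of the wire. If the wire ends in $Z$ or earlier, all its positions other
than the end are parsed, so we reach the end. Otherwise the position reached is unparsed and hence is
the root. It is not in the body of $Z$, which consists of the ends of other wires.
\end{proof}

We now remove the large alphabet in the case that is needed for the quadratic bound.

\begin{theorem}[Every map can be forced]\label{thm:force}
Let $f$ be a partial map from $[m]$ to $[\ell]$, and let $N=m+\ell$. In $O(N\log N)$ time one can
construct a binary string of length $O(N\log N)$, with maximal runs $0^m$ at a position $q$ and
$0^\ell$ at a position $p>q$, such that the following hold.
\begin{enumerate}
\item[(i)] In every LZRR parsing, a phrase starts at $p$. Just before it is chosen,
$\Root(q+x)=p+f(x)$ if $f(x)$ is defined, and $\Root(q+x)\notin[p,p+\ell)$ for all other $x\in[m]$.
\item[(ii)] Every other maximal run of zeros has length at most
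$\max\{2,\lceil m/2\rceil,\lceil\ell/2\rceil\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a splitter over $0^m$, a merger over $0^\ell$, and the sink. Link $x$ to $f(x)$ if this is
defined, and discard $x$ otherwise. Let the $i$th block be $L^{(i)}w_iR^{(i)}$, and introduce two new
symbols $P_i,P'_i$ for it. Give the labels and the new symbols distinct binary names of a common
length $h=O(\log N)$. Encode a symbol $c$ with name $c_1\cdots c_h$ as
\[
\code c=111\;0c_11\;0c_21\cdots0c_h1 .
\]
Our string is
\[
\prod_i\Bigl(0\,\code{P_i}\code{P'_i}\code{L^{(i)}}\,w_i\,\code{R^{(i)}}\Bigr)\cdot
\prod_i\Bigl(\code{L^{(i)}}\code{P_i}\code{P'_i}\,0\Bigr).
\]
Call the second product the \emph{tail}. Let $q$ and $p$ be the first body positions of the tops of
the splitter and the merger. Codes begin and end with $1$ and do not contain $000$, which gives (ii).
The string $1110$ occurs only at the beginnings of codes, so each code occurs only where it was
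written.

We first show that a phrase starts at each $\code{L^{(i)}}$ outside the tail. Consider the phrase
that contains the first bit of the preceding $\code{P'_i}$. It cannot contain $0\code{P_i}$, which
occurs only once, so it starts within $\code{P_i}\code{P'_i}$. This string recurs in the tail, so the
phrase covers $\code{P'_i}$ by Lemma~\ref{lem:basic}(i). It ends there, because $\code{P'_i}1$ occurs
only once.

Now consider an ordinary block $\code Luv\code R$, cut as in Property~\ref{prop:cut}. The phrase at
$\code L$ covers $\code Lu$, which recurs in a later block or in the tail. If this phrase does not
cover the body, the next one starts within $v$ and covers the rest of $v\code R$. Hence each body
position shares a copy phrase with the whole code of one of its labels. Zeros directly after the code
of a left label, or directly before the code of a right label, always belong to a body. Thus
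Lemma~\ref{lem:wire}(ii) holds for our string. So does Lemma~\ref{lem:wire}(iii), whose proof used
only (ii).

Finally, consider the phrase that starts at the left label $\code L$ of the top of the merger. It
covers $\code L$, which recurs in the tail. If it also contained $p$, the source of $p$ would be
another position of the wire that ends at $p$. That position already has a path to $p$, so the copy
would be invalid. A phrase therefore starts at $p$, and Lemma~\ref{lem:wire}(iii) gives the stated
roots.
\end{proof}

\section{When LZRR Needs Quadratic Time}

In Theorem~\ref{thm:force}, the run $0^\ell$ can be aligned with the run $0^m$ at many shifts
$\delta$. The parser must decide whether one of the maps $j\mapsto f(j+\delta)$ is acyclic. We show
that this single decision is already hard.

\begin{theorem}[Quadratic lower bound]\label{thm:quadratic}
Assume SETH, and let $\varepsilon>0$. No algorithm outputs, for every binary string of length $n$, the
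phrase boundaries of some LZRR parsing in $O(n^{2-\varepsilon})$ time.
\end{theorem}

The shift $\delta$ will assign half of the variables of $\varphi$, and an orbit of the map will run
through all assignments $x$ of the other half. A position has too few bits to store both $x$ and
$\delta$. However, the orbit can inspect $x+\delta$ and negate it, after which the next shift yields
$-x$ and so recovers $x$.

The next lemma includes three more groups of variables for use in Section~\ref{sec:tradeoff}. Let
$A,B,D,Y\ge1$ be powers of two with $ABD^2Y=2^k$. We regard an assignment of $\varphi$ as a tuple
\[
(a,b,\delta,x,y)\in[A]\times[B]\times[D]\times[D]\times[Y].
\]

\begin{lemma}\label{lem:machine}
There are a set $C$ with $Y\le|C|\le Y\poly$, maps $\ask_a:C\to\{0,1\}$ for $a\in[A]$, and partial
maps $\step_b:[D]\times C\times\{0,1\}\to[D]\times C$ for $b\in[B]$ with the following properties.
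Each value can be computed in $\poly$ time. For all $a,b,\delta$, the partial map
\[
F_{a,b,\delta}(r,c)=\step_b\bigl((r+\delta)\bmod D,\;c,\;\ask_a(c)\bigr)
\]
on $[D]\times C$ is acyclic if and only if $\varphi(a,b,\delta,x,y)$ is true for some $x,y$.
\end{lemma}
\begin{proof}
In this proof, arithmetic on $[D]$ is modulo $D$. A branching program is a directed acyclic graph in
which each node reads one input bit and accordingly moves to another node, accepts, or rejects. Let
$\Pi$ be a branching program on the bits of $(a,b,u,x,y)$, where $u\in[D]$, that accepts exactly when
$\varphi(a,b,u-x,x,y)$ is true. It tests the clauses literal by literal. To obtain a bit of $u-x$, it
subtracts from the lowest bit upward while remembering the borrow, which takes $O(k)$ nodes. So $\Pi$
has $s=O(k|\varphi|)$ nodes. Number them $1,\ldots,s$ in topological order, with the start first.

Let $C=[Y]\times\{1,\ldots,s\}\times\{*,0,1\}$. Let $\ask_a(y,v,h)$ be the bit of $a$ read by node
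$v$, or $0$ if $v$ does not read $a$. Define $\step_b(r,(y,v,h),\beta)$ by two cases.

\emph{Case (1): $h=*$.} Let $h'$ be the bit that $v$ reads when $u=r$, or $0$ if $v$ does not read
$u$. The value is $(-r,(y,v,h'))$.

\emph{Case (2): $h\in\{0,1\}$.} Put $x=-r$ and execute node $v$. If it reads $a$, use the bit
$\beta$. If it reads $u$, use the bit $h$. Otherwise take the bit from $b$, $x$, or $y$. If $v$ moves
to $v'$, the value is $(x,(y,v',*))$. If $v$ accepts, the value is undefined. If $v$ rejects, the
value is $(x',(y',1,*))$, where $(x',y')$ is the lexicographic successor of $(x,y)$, and the last pair
is followed by $(0,0)$.

Let $F=F_{a,b,\delta}$, and abbreviate the starred element $(x,(y,v,*))$ to $(x,y,v)$. From this
element, the first application of $F$ uses Case (1) with $r=x+\delta$. The second uses Case (2) with
$r=-(x+\delta)+\delta=-x$. Hence $F^2$ executes node $v$ of $\Pi$ on the input $(a,b,x+\delta,x,y)$.

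Since $F$ alternates between starred and unstarred elements, it has a cycle exactly when $F^2$ has a
cycle on the triples $(x,y,v)$. Where it is defined, $F^2$ increases the triple lexicographically,
except that a rejection of the last pair leads to $(0,0,1)$. Every cycle thus passes through
$(0,0,1)$. From there, $F^2$ evaluates $\varphi(a,b,\delta,x,y)$ for each pair $(x,y)$ in turn. It
returns to $(0,0,1)$ if and only if all these values are false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Add unused variables so that $k\ge2$ is even. Apply Lemma~\ref{lem:machine} with $A=B=Y=1$ and
$D=2^{k/2}$, and identify $C$ with $[\,|C|\,]$. Let $\ell=2D|C|$ and $m=\ell+D-1$. For $c\in C$ and
$r\in[2D]$, set
\[
f(2Dc+r)=2Dc'+r'\quad\text{if}\quad\step_0(r\bmod D,\,c,\,\ask_0(c))=(r',c').
\]
Leave $f$ undefined elsewhere. Theorem~\ref{thm:force} constructs a binary string for $f$ in
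$2^{k/2}\poly$ time, so its length is $n\le2^{k/2}\poly$.

By Theorem~\ref{thm:force}(ii), the occurrences of $0^\ell$ other than $p$ are the positions
$q+\delta$ with $\delta\in[D]$. By Theorem~\ref{thm:force}(i) and Lemma~\ref{lem:basic}(iii), copying
$\ell$ letters from $q+\delta$ is valid exactly when $j\mapsto f(j+\delta)$ is acyclic on $[\ell]$. A
cycle can only contain values of $f$, which have the form $2Dc+r$ with $r\in[D]$. On these numbers
the map coincides with $F_{0,0,\delta}$, because $r+\delta<2D$.

Consequently, in every LZRR parsing, the phrase at $p$ has length at least $\ell$ if and only if
$\varphi$ is satisfiable. An algorithm as in the theorem, with $\varepsilon\le1$, would decide this in
$2^{(1-\varepsilon/2)k}\poly$ time.
\end{proof}

\section{When the Subquadratic Bound Is Tight}\label{sec:tradeoff}

By Lemma~\ref{lem:long}, no single phrase is expensive when $e(T)$ is small. To match
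Theorem~\ref{thm:upper}, we make many phrases test the same sources, and we change the roots of those
sources between the tests.

\begin{theorem}[Matching lower bound]\label{thm:tradeoff}
Assume SETH. Let $\eta\in[0,1/2]$ be rational and let $\varepsilon>0$. No algorithm outputs the size
of some LZRR parsing in $O(n^{(5+2\eta)/3-\varepsilon})$ time for every string $T$ over an integer
alphabet with $|T|=n$ and $e(T)\le16n^\eta$. For $\eta=0$, this holds already for square-free strings.
\end{theorem}

Let $D,Y$ be powers of two with $D^4Y^5=2^k$. Apply Lemma~\ref{lem:machine} with $A=B=DY^2$. Let
$K=2|C|$ and $\pi=2K$. Using distinct data letters $\#_0,\ldots,\#_{K-1}$, called \emph{markers},
define
\[
X=(0\,\#_0\,0\,\#_1\cdots0\,\#_{K-1})^{8D},\qquad|X|=8D\pi .
\]
If $D=1$, rename the $8K$ marker occurrences so that they are all distinct. The letter $X[\pi+1]$ is
the \emph{guard}. Fix a bijection $\nu:C\times\{0,1\}\to[K]$. For $i\in[8D]$, $r\in[D]$, and
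$a\in[A]$, let
\[
\slot(i,c,\beta)=i\pi+2\nu(c,\beta),\qquad
\home_a(r,c)=\slot(r+1,c,\ask_a(c)).
\]
The slots are the positions of the zeros of $X$. Each map $\home_a$ is injective and takes its values
in $[\pi,(D+1)\pi)$.

There are $DK^2\ge A$ intervals $[o,o')$ with even endpoints such that $0\le o<\pi$ and
$6D\pi<o'\le7D\pi$. Choose $A$ of them and list them as $[o_a,o'_a)$, $a\in[A]$, by nonincreasing
length. Let $U_a=X[o_a..o'_a)$, and let $U_a^-$ be $U_a$ without its last letter. In trees over these
two strings we number the indices from $o_a$, so that they agree with positions of $X$. Both strings
include all indices in $[\pi,6D\pi]$.

Our network is
\[
S_0,\ldots,S_{B-1},\quad M_0,S'_0,\;M_1,S'_1,\;\ldots,\;M_{A-1},S'_{A-1},\quad\text{sinks}.
\]
Here $S_b$ is a splitter over $X$, $M_a$ is a merger over $U_a$, and $S'_a$ is a splitter over
$U_a^-$. We call the bodies of their tops \emph{table} $b$, \emph{query} $a$, and \emph{relay} $a$.
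The links are as follows.
\begin{itemize}
\item If $\step_b((i-1)\bmod D,c,\beta)=(r',c')$, then index $\slot(i,c,\beta)$ of $S_b$ is linked to
index $\home_0(r',c')$ of $M_0$.
\item For $a<A-1$, index $\home_a(r,c)$ of $S'_a$ is linked to index $\home_{a+1}(r,c)$ of $M_{a+1}$.
Every index of $S'_a$ that holds the guard is linked to index $\pi+1$ of $M_{a+1}$.
\item All other indices are discarded.
\end{itemize}
Let $T$ be the text of this network and $n=|T|$. Apart from the $O(K)$ sinks, there are $3DY^2$
trees, each over a string of length at most $|X|=32D|C|$. Hence $D^2Y^3\le n\le D^2Y^3\poly$, and $T$
can be built in $D^2Y^3\poly$ time.

\begin{property}\label{prop:exponent}
We have $e(T)\le8D$. If $D=1$, then $T$ is square-free.
\end{property}
\begin{proof}
Let $V$ be a substring with period $\rho$ and $|V|\ge2\rho$. Every letter of $V$ recurs in $V$ at
distance $\rho$. So $V$ contains no delimiter, lies in one block, and contains no label. It is
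therefore a substring of $X$, and it contains a marker. This is impossible if $D=1$. Otherwise $\pi$
divides $\rho$, and $|V|/\rho\le8D$.
\end{proof}

\begin{property}\label{prop:occ}
Every occurrence of $U_a^-$ starts at an index congruent to $o_a$ modulo $\pi$. It is a prefix of
query $a$, or it is relay $a$, or it lies in a table, an earlier query, or an earlier relay. Each
table contains $U_a$ at index $o_a+\delta\pi$ for every $\delta\in[D]$.
\end{property}
\begin{proof}
We have $|U_a^-|>5D\pi$, whereas all bodies other than tables, queries, and relays have length at
most $4D\pi$. The markers force the congruence, so the starting index is even. Suppose that $U_a^-$
occurs in query or relay $a'\ge a$. This body has length at most $|U_a|$, so the occurrence starts at
$o_{a'}$ or $o_{a'}+1$. By parity it starts at $o_{a'}$, and hence $o_{a'}=o_a$. Moreover,
$|U_a|-1\le|U_{a'}|\le|U_a|$ and both $|U_a|$ and $|U_{a'}|$ are even. The intervals are thus equal,
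and $a'=a$. The last claim follows from $o'_a+\delta\pi\le|X|$ and, when $D>1$, the period $\pi$ of
$X$.
\end{proof}

Call $a\in[A]$ \emph{good} if it extends to a satisfying assignment of $\varphi$. In a given LZRR
parsing, say that query $a$ is \emph{relayed} if its first phrase is $U_a^-$, copied from relay $a$.

\begin{lemma}\label{lem:query}
Suppose that all queries before query $a$ are relayed. If $a$ is good, then query $a$ is a single
phrase. Otherwise it is relayed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wire}(i), a phrase starts at query $a$ and does not extend beyond it. We first
determine the relevant roots at this moment.

Take a table position whose index is linked to $\home_0(r,c)$. By Lemma~\ref{lem:wire}(iii), it has a
path to that index of query $0$. If $a>0$, the path continues to the same index of relay $0$, then to
index $\home_1(r,c)$ of query $1$, and so on. Its root is therefore index $\home_a(r,c)$ of query
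$a$. All other table positions are discarded, so their roots lie outside query $a$. In the same way,
every guard in an earlier relay has as its root index $\pi+1$ of query $a$. So does every guard in an
earlier query, except possibly one at the last position of that query.

Relay $a$ offers a valid copy of length exactly $|U_a|-1$ by Lemma~\ref{lem:basic}(i). By
Property~\ref{prop:occ}, there are two kinds of other sources for a copy of at least this length.

\emph{Case (1): the source lies in an earlier query or relay.} Index $\pi+1$ of query $a$ would be
copied from a guard. This guard is not the last letter of its body, because $U_a^-$ continues after
index $\pi+1$. Its root is thus index $\pi+1$ of query $a$, and the copy is invalid.

\emph{Case (2): the source is index $o_a+\delta\pi$ of table $b$, where $\delta\ge0$.} We apply
Lemma~\ref{lem:basic}(iii). Within query $a$, only the indices $\home_a(r,c)$ are roots of table
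positions, so only they can lie on a cycle. All of them belong to $U_a^-$. Index $\home_a(r,c)$ is
copied from index $\slot(r+1+\delta,c,\ask_a(c))$ of the table. The root of the latter is
\[
\home_a\bigl(F_{a,b,\delta\bmod D}(r,c)\bigr)
\]
if this is defined, and lies outside the query otherwise. The copy is therefore valid if and only if
$F_{a,b,\delta\bmod D}$ is acyclic.

If $a$ is good, Lemma~\ref{lem:machine} gives $b$ and $\delta\in[D]$ for which the map is acyclic, so
all of $U_a$ can be copied. If $a$ is not good, all these maps have cycles. Relay $a$ is then the only
source of a longest valid copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Every query takes at most two phrases, because its relay lies to its right. Counting delimiters,
Lemma~\ref{lem:wire}(i) gives three phrases for an ordinary block, four for a sink, and four or five
for the block of a query. Every LZRR parsing thus has size at most
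\[
N=3\cdot(\text{number of ordinary blocks})+4\cdot(\text{number of sinks})+5A,
\]
with equality exactly when no query is a single phrase. If $\varphi$ is unsatisfiable, induction with
Lemma~\ref{lem:query} shows that all queries are relayed, so the size is $N$. Otherwise the query of
the least good $a$ is a single phrase, and the size is less than $N$.

It remains to choose the parameters for a formula with $k$ variables. Let $\gamma=(5+2\eta)/3$ and
$t=k/\gamma$, and set
\[
D=2^{\lceil\eta t\rceil},\qquad Y=2^{\lceil(1-2\eta)t/3\rceil}.
\]
Then $2^k\le D^4Y^5\le2^{k+9}$, so the construction applies after adding at most nine unused
variables. Also $2^t\le D^2Y^3\le2^{t+5}$, and hence $2^t\le n\le2^t\poly$. By
Property~\ref{prop:exponent}, $e(T)\le16\cdot2^{\eta t}\le16n^\eta$, and $T$ is square-free if
$\eta=0$. Building $T$ takes $2^{3k/5}\poly$ time. An $O(n^{\gamma-\varepsilon})$-time algorithm, with
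$\varepsilon\le2/3$, would thus decide $\varphi$ in $2^{(1-\varepsilon/\gamma)k}\poly$ time.
\end{proof}

\section{Parallel Parsing and Optimal Tie-Breaking}

Networks can also pass the outcome of one query to later ones. This gives two further results.

\begin{theorem}\label{thm:complete}
The following hold for strings over integer alphabets.
\begin{enumerate}
\item[(i)] Deciding whether a given position starts a phrase is P-hard under logarithmic-space
reductions for every tie-breaking rule. For the Nishimoto--Tabei rule it is P-complete.
\item[(ii)] Deciding whether some LZRR parsing has at most a given size is NP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The memberships in P and NP hold because all values $\LTP(p,q)$ can be computed in polynomial time. In
both reductions, indices that are not mentioned are discarded. Each string $U$ defined below ends with
four data letters of its own. Since $\lceil|U|/2\rceil<|U|-1$, the string $U^-$ then occurs only in
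the tops of the trees over $U$ and $U^-$, and only as a prefix of their bodies.

(i) Given a graph on the vertices $1,\ldots,m$, let $I$ contain a vertex exactly when it contains no
smaller neighbor. Deciding whether a given vertex belongs to $I$ is P-complete~\cite{cook85}. Give each
edge its own data letter, and let $U_v$ list the letters of the edges at $v$, followed by four new
letters. The network consists of splitters $S_v$ over all $U_v$, then of a merger $M_v$ over $U_v$ and
a splitter over $U_v^-$ for $v=1,\ldots,m$, and then of the sinks. As before, the bodies of their tops
are the table, query, and relay of $v$. For each edge $\{u,v\}$, link its letter in $S_u$ to its letter
in $M_v$, and its letter in $S_v$ to its letter in $M_u$. The text can be written in logarithmic space.

We show by induction that query $v$ is copied whole from table $v$ if $v\in I$, and is relayed
otherwise. For a neighbor $u<v$, the letter of $\{u,v\}$ in table $v$ has a path to query $u$. If
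$u\in I$, the path continues through table $u$ to the same letter in query $v$. Copying this letter
from table $v$ is then invalid, and relay $v$ is the only longest source. If $u\notin I$, the path
continues to a discarded index of relay $u$, so its root is outside query $v$. The remaining positions
of table $v$ lie in wires that end after query $v$. Hence the whole table can be copied if no smaller
neighbor is in $I$. This proves the claim, and the last position of query $v$ starts a phrase exactly
when $v\notin I$.

(ii) Take a CNF formula in which no clause contains a variable twice. Introduce a data letter $x_{ij}$
whenever variable $i$ occurs in clause $j$. Let $V_i$ list the letters of variable $i$, and let $W_j$
list those of clause $j$, each followed by four new letters. Before the sinks, the network has three
parts.
\begin{itemize}
\item For each $x_{ij}$, there is a splitter $S_{ij}$ over $W_j$.
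\item For each variable $i$, there is a merger $M_i$ over $V_i$, followed by splitters $S_i^0,S_i^1$
over $V_i$.
\item For each clause $j$, there is a merger $M'_j$ over $W_j$, followed by a splitter over $W_j^-$.
\end{itemize}
Link the letter $x_{ij}$ of $S_{ij}$ to the same letter in $M_i$. Link the letter $x_{ij}$ of
$S_i^\beta$ to the same letter in $M'_j$ if giving variable $i$ the value $\beta$ falsifies its
literal in clause $j$.

The query of $M_i$ is one phrase with exactly two possible sources, in the tops of $S_i^0$ and
$S_i^1$. These choices define an assignment, and every assignment arises. When the query of $M'_j$ is
reached, the only position of the table of $S_{ij}$ that can have its root in this query is the one
holding $x_{ij}$. It does so, and blocks the copy, exactly when its literal is false. The query thus
takes one phrase if the clause is satisfied and two otherwise. By Lemma~\ref{lem:wire}(i), the size of
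the parsing is a known number minus the number of satisfied clauses.
\end{proof}

\section{Conclusion}

The dependencies that make LZRR larger than LZ77 in~\cite{fujie26} can be prescribed freely by the
input, whatever the tie-breaking rule. Under SETH, the quadratic cost of LZRR is therefore inherent in
its greedy rule, already on binary strings. The original algorithm takes
$\tilde O(\min\{n^2,n^{5/3}e(T)^{2/3}\})$ time, and over integer alphabets SETH excludes a polynomial
improvement of this trade-off.

Our binary lower bound concerns the phrase boundaries. The lower bounds for the size and for strings
without high powers use large alphabets, and we do not know whether the exponent $5/3$ is optimal for
cube-free binary strings. Our reductions also change the size only slightly. The LZ77 size estimates
the LZRR size within a factor of $O(\log n)$~\cite{fujie26}, and it remains open whether a
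constant-factor estimate can be computed in $O(n^{2-\varepsilon})$ time.

\section*{AI Disclosure}
The question, proofs, and text of this paper were produced by Anthropic's Claude. The proofs have not
been refereed or checked by computer.

\end{document}
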